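# Stabilizability of Discrete-Time Piecewise Affine Systems: A Hautus Test under Right Invertibility, and Undecidability with Two Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for optimal control of piecewise affine (PWA) systems rest on stabilizability assumptions. We study when such assumptions can be checked, and whether stabilization requires integer optimization. We consider continuous PWA dynamics in discrete time whose mode and union-of-polyhedra constraint depend on a linear output, with the origin in the interior of the constraint set. When the transfer matrix from the input to this output is right invertible, we give necessary and sufficient eigenvalue conditions for local, global and finite-time stabilizability, and for a linear bound on the optimal cost. They can be checked in polynomial time. Whenever the linear bound holds, two linear programs yield a safe, exponentially stabilizing controller. Their mode sequences are fixed offline, except for an initial segment no longer than the state dimension. Without right invertibility no algorithmic test exists, even for two modes: we prove that stability of the scalar recurrence $w_t=\max(0,\alpha_1w_{t-1}+\dots+\alpha_nw_{t-n})$ is undecidable. Hard constraints on other variables, such as input bounds, are covered only by our local results.

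**Index Terms.** Piecewise affine systems, stabilizability, controllability, constrained control, undecidability.

## I. INTRODUCTION

### A. Backgrounds

Model predictive control (MPC) of a piecewise affine (PWA) system chooses a mode for every step of the horizon, which leads to a mixed-integer program. He, Shi, van den Boom and De Schutter [1] use approximate dynamic programming (ADP) to reduce this online burden while retaining stability and safety. Like much of the literature, their analysis uses three properties of the plant:

- states can be steered to the origin in finite time;
- a continuous PWA control Lyapunov function (CLF) is available;
- the value function is bounded by a multiple of the stage cost.

For an unconstrained linear plant, the Hautus test settles all three, and a convex program provides the controller. Two questions therefore precede any design for a PWA plant. Can these properties be read from the model? If they hold, is a search over mode sequences needed to stabilize it?

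### B. Related work

*Controllability in continuous time:* Camlibel, Heemels and Schumacher [2] characterized controllability of conewise linear systems under an invertibility assumption. Thuan and Camlibel [3] treated controllability and stabilizability of a class of PWA systems. The form of our eigenvalue conditions, and our reduction to the zero dynamics, follow this work. In continuous time, fast switching can imitate a convex combination of inputs. A discrete-time system has no such mechanism.

*Controllability in discrete time:* Xu and Xie [4] treated planar bimodal systems. The closest result is that of Yurtseven, Camlibel and Heemels [5], for continuous dynamics with two linear modes, a scalar input, and at most two zeros between the input and the switching variable. For linear systems, spectral tests are known under convex constraints [6]–[9] and under sparsity constraints on the input [10], [11]. Periodic schedules that preserve linear controllability appear in [12].

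*Structure of value functions:* Cordiano, He and De Schutter [13] show that the infinite-horizon value function can have infinitely many affine pieces, and give conditions that exclude this. They take stabilizability as a hypothesis.

*Undecidability:* Blondel and Tsitsiklis [14] proved that stability is NP-hard for two linear modes separated by a hyperplane, with discontinuity allowed. Stability is undecidable for saturated linear systems [15] and for linear MPC [16], where the number of regions is not restricted. To our knowledge, decidability for two modes has remained open.

### C. Methods and contributions of this paper

Our positive results come from one observation. When the input can assign the switching variables, visiting the modes cyclically with a suitable period gives as much controllability as choosing them freely. Our negative result comes from a delay line that synchronizes itself from every initial state. The contributions are as follows.

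1. Under right invertibility, we characterize stabilizability for any number of states, inputs, modes and zeros, with union-of-polyhedra (UoP) constraints on the switching variables (Theorem 1). In particular, we remove the restrictions of [5] on the numbers of inputs, modes and zeros (Corollary 1).
2. Under the same assumption, a linear bound on the optimal cost implies that two linear programs (LPs) suffice for safe stabilization (Theorem 2). For null-controllable conewise systems with $n$ states, one fixed mode sequence suffices after a short prefix, and the horizon grows by a factor of at most $2n+1$ (Theorem 3).
3. Stability is undecidable for continuous systems with two linear modes (Theorem 4). For this class, stabilizability and null-controllability are thus decidable in polynomial time when the input affects the switching variable, and undecidable when it does not.

All proofs are in the Appendix.

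## II. PRELIMINARIES

*Notations:* For vectors, $|\cdot|$ is the $\infty$-norm, and $[a]_+=\max(0,a)$ is taken entrywise. Polyhedra are closed and convex. PWA functions have finitely many pieces. A *word* is a finite sequence of modes. The letter $c$ denotes positive constants that are independent of the state and may change between occurrences.

### A. Optimal control of PWA systems

We consider
$$x_{t+1}=f(x_t,u_t)=Ax_t+Bu_t+\varphi(y_t),\qquad y_t=Cx_t+Du_t\in Y,\tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and switching variables $y\in\mathbb R^p$. An input sequence is *admissible* if it keeps $y_t$ in $Y$.

**Assumption 1.**

- *Constraints:* $Y=\bigcup_{i=1}^sY_i$, where the $Y_i$ are nonempty polyhedra, and $0\in\operatorname{int}Y$.
- *Dynamics:* The function $\varphi:Y\to\mathbb R^n$ satisfies $\varphi(y)=E_iy+e_i$ on $Y_i$, and $\varphi(0)=0$.
- *Stage cost:* $l(x,u)=\|Qx\|+\|Ru\|$ in the 1- or $\infty$-norm, where $Q$ and $R$ have full column rank.

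In mode $i$ we have $f=A_ix+B_iu+e_i$, with $A_i=A+E_iC$ and $B_i=B+E_iD$. Also $|\varphi(y)|\le c|y|$ on $Y$. We call (1) *conewise* if every $Y_i$ is a cone. In that case $Y=\mathbb R^p$ and all $e_i$ vanish.

Every continuous PWA map on $\mathbb R^{n+m}$ whose regions are determined by $Cx+Du$ has the form in (1). Indeed, for $v\in\ker[C\;D]$, the difference $f(\cdot+v)-f(\cdot)$ is continuous and takes finitely many values, so it is constant. Hence $f-A_1x-B_1u$ depends only on $y$.

Let $J^*(x)$ be the infimum of $\sum_{t\ge0}l(x_t,u_t)$ over admissible sequences from $x$. Let $J^{\rm fin}(x)$ be the infimum over those that reach the origin in finite time and stay there. An empty infimum is $\infty$.

### B. Reduction to the zero dynamics

**Assumption 2.** The transfer matrix $\mathcal G(z)=D+C(zI-A)^{-1}B$ has rank $p$ over the rational functions.

This property is unchanged if $(A,B)$ is replaced by any $(A_i,B_i)$. For $p=1$ it says only that $\mathcal G\not\equiv0$. It holds for the pendulum with elastic walls in [1], with $y$ the angle.

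We use two standard subspaces [17]. Set $T_0=\{0\}$ and
$$T_{k+1}=\{Ax+Bu:\ x\in T_k,\ Cx+Du=0\}.$$
This sequence increases. Let $\delta$ be the first index with $T_\delta=T_{\delta+1}$, and put $T=T_\delta$ and $r=n-\dim T$. Then $\delta+r\le n$. Let $V$ be the subspace of states from which $y_t\equiv0$ can be maintained.

A *prefix* of $x$ is an admissible input sequence of length $\delta$ from $x$. Let $X_\delta$ be the set of states that have a prefix. It contains $V$ and a neighborhood of the origin, and $J^*=\infty$ outside it.

**Lemma 1.** Let Assumptions 1–2 hold, and let $\Pi\in\mathbb R^{r\times n}$ have kernel $T$.

(i) There are matrices $H$ and $F$ such that $\xi=\Pi x$ satisfies
$$\xi_{t+1}=H\xi_t+\psi(y_t),\qquad \psi(y)=Fy+\Pi\varphi(y).\tag{2}$$

(ii) The map $(x,u)\mapsto(\Pi x,Cx+Du)$ is onto $\mathbb R^r\times\mathbb R^p$.

(iii) There is $c_0$ such that every $x\in X_\delta$ has a *small* prefix, meaning one with $\sum_t|u_t|\le c_0|x|$. For $x\in V$ it can be chosen with zero outputs. If $Y=\mathbb R^p$, the zero input is one.

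We write $G_i=F+\Pi E_i$ for the linear part of $\psi$ on $Y_i$. The next lemma says that, after a prefix, $y$ may be treated as a free input of (2).

**Lemma 2.** Let Assumptions 1–2 hold. Then $\Pi V=\mathbb R^r$. Moreover, take a small prefix of $x$, and let $\xi_\delta$ be the image under $\Pi$ of its final state. Continue (2) with arbitrary $y_t\in Y$, $t\ge\delta$.

(i) Some trajectory of (1) from $x$ has the outputs of the prefix followed by these $y_t$, and has cost at most $c\big(|x|+\sum_{t\ge\delta}(|\xi_t|+|y_t|)\big)$.

(ii) If $y_t=0$ for all $t\ge N\ge\delta$, this trajectory satisfies $x_N\in V$ and $|x_N|\le c|\xi_N|$.

(iii) For $N\ge\delta$, every $x'$ with $\Pi x'=\xi_N$ can be reached from $x$ in $N$ admissible steps.

## III. A HAUTUS TEST

The test examines the system only at the origin and at infinity.

- At the origin, let $I_0=\{i:0\in Y_i\}$, and let $K_i^0$ be the cone generated by $Y_i$.
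- At infinity, let $I_\infty=\{1,\dots,s\}$, and let $K_i^\infty$ be the recession cone of $Y_i$.

**Definition 1.** Let $\star\in\{0,\infty\}$. A number $\lambda\in\mathbb C$ is an *obstruction at $\star$* if one of the following holds.

(a) Some $z\in\mathbb C^n\setminus\{0\}$ satisfies $z^T(A_ix+B_iu)=\lambda z^Tx$ whenever $i\in I_\star$ and $Cx+Du\in K_i^\star$.

(b) The number $\lambda$ is real and positive, and some $z\in\mathbb R^n\setminus\{0\}$ satisfies $z^T(A_ix+B_iu)\ge\lambda z^Tx$ whenever $i\in I_\star$ and $Cx+Du\in K_i^\star$.

Let $\rho_\star$ be the largest modulus of an obstruction at $\star$, or $0$ if there is none.

Case (a) is an uncontrollable eigenvalue shared by the modes. Case (b) is an eigenvalue that the modes can push in only one direction. There are finitely many obstructions, by the following lemma.

**Lemma 3.** Under Assumptions 1–2, $\lambda$ is an obstruction at $\star$ if and only if some $\zeta\ne0$ with $\zeta^TH=\lambda\zeta^T$ satisfies one of the following:

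(a) $\zeta^TG_iy=0$ for all $i\in I_\star$ and $y\in K_i^\star$;

(b) $\lambda>0$, $\zeta$ is real, and $\zeta^TG_iy\ge0$ for all $i\in I_\star$ and $y\in K_i^\star$.

**Theorem 1.** Under Assumptions 1–2, the following statements hold.

(i) $J^*(x)\to0$ as $x\to0$ if and only if $\rho_0<1$. Likewise, $J^{\rm fin}(x)\to0$ as $x\to0$ if and only if $\rho_0=0$.

(ii) $J^*$ is finite on $X_\delta$ and tends to $0$ at the origin if and only if $\rho_0<1$ and $\rho_\infty\le1$.

(iii) $J^{\rm fin}$ is finite on $X_\delta$ and tends to $0$ at the origin if and only if $\rho_0=0$ and $\rho_\infty\le1$.

(iv) There is $\gamma$ with $J^*(x)\le\gamma\, l(x,0)$ on $X_\delta$ if and only if $\rho_0<1$ and $\rho_\infty<1$.

(v) There are $N$ and $\gamma$ such that every $x\in X_\delta$ can be steered to the origin in $N$ admissible steps, at cost at most $\gamma\, l(x,0)$, if and only if $\rho_0=\rho_\infty=0$.

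For rational data, with each $Y_i$ listed by its inequalities, all these conditions can be decided in polynomial time.

In cases (ii)–(v), the maximal stabilizable set is $X_\delta$. Safety for $\delta\le n$ steps therefore implies that the state can be kept safe forever and brought to the origin.

For a conewise system, $\rho_0=\rho_\infty$. We denote this number by $\rho$, and the conditions on the cost can be dropped.

**Corollary 1.** Let (1) be conewise and satisfy Assumptions 1–2.

(i) Every state can be driven asymptotically to the origin (*stabilizability*) if and only if $\rho<1$.

(ii) Every state can be steered to the origin in finite time (*null-controllability*) if and only if $\rho=0$.

(iii) Every state can be steered to every state if and only if $\rho=0$ and $f$ is onto. The same condition characterizes reachability of all states from the origin.

For two linear modes, with $Y_1=(-\infty,0]$ and $Y_2=[0,\infty)$, Definition 1 is explicit. An obstruction is a solution of
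$$z^T[A_i-\lambda I\;\;B_i]=\eta_i[C\;\;D],\qquad i=1,2,\qquad z\ne0,$$
in which either $\eta_1=\eta_2=0$, or all quantities are real, $\lambda>0$ and $\eta_1\le0\le\eta_2$.

The test also determines when value iteration produces a CLF. By a *global CLF* we mean a function $J_{\rm CL}\ge0$ with $J_{\rm CL}(0)=0$ and
$$\min_u\ l(x,u)+J_{\rm CL}(f(x,u))\le J_{\rm CL}(x)\quad\text{for all }x.$$
Let $J_k$ be the $k$th value iterate started from $J_0=0$.

**Corollary 2.** Let Assumptions 1–2 hold with $Y=\mathbb R^p$. A continuous PWA global CLF exists if and only if $\rho_0<1$ and $\rho_\infty<1$. In that case $2J_k$ is one for every $k\ge2\gamma^2+1$, with $\gamma$ from Theorem 1(iv).

**Remark 1.** A trajectory of small cost has small states and inputs. Theorem 1(i) therefore remains valid under any further constraints that contain the origin in their interior. In particular, if $\rho_0=0$, every state of finite constrained cost can be steered to the origin in finite time, as assumed in [1]. Adding a nonnegative PWA state penalty that vanishes near the origin changes the cost by at most a constant factor. All of Theorem 1 thus applies with such soft constraints.

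## IV. CONTROL WITH FIXED MODE SEQUENCES

### A. Cyclic schedules

Let $P_\star$ be the spectral projector of $H$ onto its eigenvalues with $|\lambda|>\rho_\star$. Call a word $(\sigma_0,\dots,\sigma_{N-1})$ over $I_\star$ *spanning at $\star$* if
$$\sum_{t=0}^{N-1}H^{N-1-t}P_\star G_{\sigma_t}K^\star_{\sigma_t}=\operatorname{im}P_\star .\tag{3}$$

Call $q\ge1$ *nonresonant* if distinct eigenvalues of $H$ have distinct $q$th powers, and an eigenvalue $\lambda$ satisfies $\lambda^q>0$ only when $\lambda>0$. This excludes only the multiples of finitely many integers greater than one, so all but finitely many primes are nonresonant. The condition is a variant of nonpathological sampling [18].

**Lemma 4.** Let Assumptions 1–2 hold and let $q$ be nonresonant. Any word of length $q$ over $I_\star$ that contains every letter of $I_\star$ becomes spanning at $\star$ after finitely many repetitions.

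### B. Controller design

For a state $x$ and a word $\sigma$ of length $N$, consider the LP
$$\begin{aligned}\min\ &\textstyle\sum_{t=0}^{N-1}l(x_t,u_t)\\ \text{s.t. }&x_0=x,\quad x_{t+1}=A_{\sigma_t}x_t+B_{\sigma_t}u_t+e_{\sigma_t},\\ &Cx_t+Du_t\in Y_{\sigma_t},\quad x_N\in V,\quad |x_N|\le\theta|x|.\end{aligned}\tag{4}$$

**Theorem 2.** Let Assumptions 1–2 hold with $\rho_0<1$ and $\rho_\infty<1$. Fix $\theta\in(0,1)$; if $\rho_0=\rho_\infty=0$, the choice $\theta=0$ is also allowed. There are $N$, $\gamma$ and two words $\sigma^0,\sigma^\infty$ of length $N-\delta$ with the following property.

For every $x\in X_\delta$, take the modes of a small prefix of $x$, and append $\sigma^0$ or $\sigma^\infty$. At least one of the two resulting problems (4) is feasible with value at most $\gamma\, l(x,0)$. For a conewise system, $\sigma^0$ alone suffices.

The controller solves both LPs, applies the $N$ inputs of the cheaper one, and repeats. It keeps $y_t$ in $Y$ and gives
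$$|x_t|+|u_t|\le c\,\theta^{\lfloor t/N\rfloor}|x_0|.$$
From the second round on, the state lies in $V$, where any fixed mode in $I_0$ serves for the prefix. Modes are thus searched only once, over $\delta$ steps. If $Y=\mathbb R^p$, there is no search, because the prefix modes are those of the free response. The cost is within a constant factor of $J^*$, but we do not claim that this factor is close to one.

### C. Length of the horizon

Lemma 4 does not bound the number of repetitions. The next theorem compares a fixed word with the best state-dependent choice of modes.

**Theorem 3.** Let (1) be conewise and satisfy Assumptions 1–2. Suppose every state can be steered to the origin in $\bar N$ steps.

(i) Theorem 2 holds with $\theta=0$, a single word, and $N\le n(2\bar N+1)$.

(ii) For $M\ge n$, a uniformly random word of length $M\bar N$ is spanning with probability at least $1-2nM^n(1-1/s)^{M-n}$. It then gives the conclusion of (i) with $N\le M\bar N+n$.

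Property (3) can be checked by at most $2n$ LPs. A suitable word can therefore be found and certified offline by random sampling, with a length polynomial in $n$, $s$ and $\bar N$.

## V. UNDECIDABILITY WITHOUT RIGHT INVERTIBILITY

Assumption 2 cannot be dropped from Theorem 1. The scalar map equal to $-2x$ for $x\ge0$ and to $-3x$ for $x\le0$ has no obstruction, yet it is unstable. We now show that no other algorithmic test can replace ours. Consider
$$w_t=\Big[\sum_{i=1}^n\alpha_iw_{t-i}\Big]_+ .\tag{5}$$
With $x_t=(w_{t-1},\dots,w_{t-n})$ and $y_t=\alpha^Tx_t$, this is a system (1) with two linear modes, $B=0$ and $D=0$.

**Theorem 4.** No algorithm, given $n$ and integers $\alpha_1,\dots,\alpha_n$, decides which of the following holds, even when one of them is promised:

(a) there is $N$ such that every solution of (5) vanishes for $t\ge N$;

(b) some solution of (5) satisfies $\limsup_{t\to\infty}2^{-t}w_t>0$.

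In particular, Lyapunov stability, local asymptotic stability and global asymptotic stability of (5) are undecidable.

The proof assigns the neurons of a rectifier network to different time slots. Such multiplexing was used in [19], with a prescribed initialization and many nonlinear units. Here there is one unit, and all initial states must be handled. Strong inhibition forces every solution onto a translate of the slot pattern or of its mirror image. The mirror image runs the transposed network, which we design to die out.

**Corollary 3.** Consider rational systems (1) with $p=1$, $Y_1=(-\infty,0]$ and $Y_2=[0,\infty)$, under Assumption 1. Stabilizability, null-controllability, and existence of a continuous PWA global CLF are decidable in polynomial time on the class with $\mathcal G\not\equiv0$. Each is undecidable on the class with $\mathcal G\equiv0$.

## VI. CASE STUDY

In both examples the state is $(\xi,y)$ and $y_{t+1}=u_t$. Thus $\mathcal G(z)=1/z$, $\delta=1$ and $Y=\mathbb R$.

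### A. Example 1: two unstabilizable modes

Let
$$\xi_1^+=2\xi_1+y,\qquad \xi_2^+=-2\xi_2+[y]_+,\qquad \xi_3^+=-2\xi_3+[-y]_+ .$$
Each mode has the uncontrollable eigenvalue $-2$. However, $\lambda=2$ is not an obstruction, because $y$ takes both signs. Neither is $\lambda=-2$, because $[y]_+$ and $[-y]_+$ are linearly independent functions. Hence $\rho=0$. Since $f$ is onto, every state can be steered to every state.

The period $3$ is nonresonant, so repeating the sign pattern $(+,+,-)$ steers all states to the origin. The period $2$ is resonant, and alternation fails. If $y_t\ge0$ at even times and $y_t\le0$ at odd times, then $\xi_{2,t+2}\le4\xi_{2,t}$ for even $t$, so a negative $\xi_2$ diverges.

### B. Example 2: two controllable modes

Let $\xi^+=a\xi+y-2[y-1]_+$. Both modes are controllable, and $\rho_0=0$. Both cones $G_iK_i^\infty$ equal $(-\infty,0]$, so $\rho_\infty=[a]_+$. Theorem 1 and Corollary 2 give the following classification.

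| Parameter | $J^*$ finite everywhere | Continuous PWA global CLF | Uniform finite horizon, as in Theorem 1(v) |
|---|---|---|---|
| $a\le0$ | yes | yes | yes |
| $0<a<1$ | yes | yes | no |
| $a=1$ | yes | no | no |
| $a>1$ | no | no | no |

## VII. CONCLUSIONS AND FUTURE WORK

Under right invertibility, two numbers computed from the zero dynamics decide stabilizability of (1). When the optimal cost has a linear bound, almost the whole mode sequence can be fixed offline. Without right invertibility, stabilizability is undecidable already for one rectifier.

The results have three limitations. The global statements allow hard constraints only on the switching variables. The fixed words guarantee stability and safety, but not near-optimality. The dimension in Theorem 4 is part of the input. Global stabilization with bounded inputs, good choices of fixed words, and decidability of (5) at fixed order remain to be studied.

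## APPENDIX: TECHNICAL PROOFS

### A. Proof of Lemma 1

(i) If $x\in T$ and $Cx+Du=0$, then $Ax+Bu\in T$. Hence some $F$ satisfies $\Pi(Ax+Bu)=F(Cx+Du)$ on $T\times\mathbb R^m$. On the whole space, the difference of the two sides depends only on $\Pi x$. This gives $H$ with
$$\Pi A=H\Pi+FC,\qquad \Pi B=FD,$$
and (2) follows.

(ii) It suffices to show $CT+\operatorname{im}D=\mathbb R^p$. Otherwise there are $\eta\ne0$ and $h$ with $\eta^TD=0$ and $\eta^TC=h^T\Pi$. The identities above give $\Pi(zI-A)^{-1}B=(zI-H)^{-1}F\mathcal G(z)$. Therefore
$$\big(\eta^T-h^T(zI-H)^{-1}F\big)\mathcal G(z)=0.$$
The left factor tends to $\eta^T\ne0$ as $z\to\infty$, which contradicts Assumption 2.

(iii) Near the origin the zero input is a prefix, since $0\in\operatorname{int}Y$. For each word of length $\delta$, the states and prefixes that follow it form a polyhedron. Hoffman's error bound [20] gives a prefix of norm at most $c(1+|x|)$ for every state in the projection of this polyhedron. Away from the origin, this is at most $c|x|$. On $V$, a prefix with zero outputs can be chosen linearly in $x$. ∎

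### B. Proof of Lemma 2

Every $d\in T$ is reached from $0$ in $\delta$ steps with zero outputs. Choosing such trajectories for a basis of $T$ gives linear maps $\Xi_j:T\to T$ and $U_j:T\to\mathbb R^m$ with $\Xi_0=0$, $\Xi_\delta=I$, and
$$\Xi_{j+1}=A\Xi_j+BU_j,\qquad C\Xi_j+DU_j=0\qquad(j<\delta).$$

For $t<\delta$, let $(\hat x_t,\hat u_t)$ follow the prefix. For $t\ge\delta$, let it be the image of $(\xi_t,y_t)$ under a fixed linear right inverse of the map in Lemma 1(ii). By (2), the defects $d_t=\hat x_{t+1}-f(\hat x_t,\hat u_t)$ lie in $T$. They vanish for $t<\delta-1$. Define
$$x_t=\hat x_t+\sum_{j=0}^{\delta-1}\Xi_jd_{t+\delta-1-j},\qquad u_t=\hat u_t+\sum_{j=0}^{\delta-1}U_jd_{t+\delta-1-j}.\tag{6}$$
The corrections do not change $y_t$, so they do not change $\varphi(y_t)$. Consequently,
$$f(x_t,u_t)=\hat x_{t+1}-d_t+\sum_{j=0}^{\delta-1}\Xi_{j+1}d_{t+\delta-1-j}=x_{t+1}.$$
Also $x_0=x$. Since $|d_t|\le c(|\hat x_{t+1}|+|\hat x_t|+|\hat u_t|)$, statement (i) follows.

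In case (ii), the outputs vanish from time $N$ on, and $x_N$ is a fixed linear function of $\xi_N$. For (iii), use (6) with $\hat x_N=x'$ and with $d_t=0$ for $t\ge N$.

Finally, given $\xi$, use the right inverse at all times $t\ge0$, with $\xi_t=H^t\xi$ and $y_t=0$. Then (6) is a trajectory with zero outputs and $\Pi x_0=\xi$. Hence $\Pi V=\mathbb R^r$. ∎

### C. Proof of Lemma 3

Let $z$ be as in Definition 1. On the subspace $Cx+Du=0$, both cases give $z^T(Ax+Bu)=\lambda z^Tx$. By induction, $z^T$ vanishes on every $T_k$. Thus $z=\Pi^T\zeta$ with $\zeta\ne0$. For any $z$ of this form,
$$z^T(A_ix+B_iu)-\lambda z^Tx=\zeta^T(H-\lambda I)\Pi x+\zeta^TG_iy .$$
By Lemma 1(ii), $\Pi x$ and $y$ vary independently. Both implications follow. ∎

### D. Proof of Lemma 4

We work in $\operatorname{im}P_\star$, where $H$ is invertible. Linear functionals on this space are extended by composition with $P_\star$. Let $K$ be the convex cone on the left of (3) for the given word of length $q$. The cone for $k$ repetitions is $R_k=\sum_{j<k}H^{qj}K$, which increases with $k$. As in the convex theory [6], [7], consider the dual cone
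$$Z=\{\zeta:\ \zeta^TH^{qj}v\ge0\text{ for all }j\ge0,\ v\in K\}.$$
It is closed, convex and invariant under $(H^q)^T$. Suppose $Z\ne\{0\}$.

- If $Z$ contains a line, the invariant subspace $Z\cap(-Z)$ yields a possibly complex left eigenvector $\zeta$ of $H^q$ that vanishes on $K$.
- Otherwise $Z$ has a compact convex base. Brouwer's theorem yields a real left eigenvector $\zeta\in Z$ of $H^q$ with a positive eigenvalue.

Let $\mu\ne0$ be the eigenvalue. Since $z^q-\mu$ has simple roots,
$$\ker\big((H^T)^q-\mu I\big)=\bigoplus_{\lambda^q=\mu}\ker(H^T-\lambda I).$$
By nonresonance, only one summand is nonzero. Hence $\zeta^TH=\lambda\zeta^T$ with $|\lambda|>\rho_\star$, and $\lambda>0$ in the second case.

For each $i\in I_\star$, the cone $K$ contains $H^jP_\star G_iK_i^\star$ for some $j$. Thus $\zeta^TG_i$ vanishes on $K_i^\star$ in the first case, and is nonnegative on it in the second. By Lemma 3, $\lambda$ is an obstruction, contradicting $|\lambda|>\rho_\star$.

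Therefore $Z=\{0\}$. The convex cone $\bigcup_kR_k$ is then dense, so it is the whole space. Some $R_k$ contains a basis and its negatives, and thus equals $\operatorname{im}P_\star$. ∎

### E. Proofs of Theorems 1 and 2

*1) Two moves.* By Lemma 4, fix spanning words at $0$ and at $\infty$, of lengths $N_0$ and $N_\infty$. Write $v\in\operatorname{im}P_\star$ as a nonnegative combination of basis vectors and their negatives. Then (3) gives $k_t\in K^\star_{\sigma_t}$ with
$$v=\sum_tH^{N_\star-1-t}P_\star G_{\sigma_t}k_t,\qquad\sum_t|k_t|\le c|v|.$$

*Near move.* For $i\in I_0$, the set $Y_i$ agrees with $K_i^0$ near the origin, and $\psi(y)=G_iy$ on $Y_i$. So there is $\varepsilon>0$ such that, for $|v|\le\varepsilon$, the outputs $y_t=k_t$ lie in $Y_{\sigma_t}$ and realize
$$P_0\xi\mapsto H^{N_0}P_0\xi+v .\tag{7}$$
For a conewise system, no bound on $v$ is needed.

*Far move.* Fix points $\bar y_i\in Y_i$. For $k\in K_i^\infty$ we have $\bar y_i+k\in Y_i$ and $\psi(\bar y_i+k)=\psi(\bar y_i)+G_ik$. The terms $\psi(\bar y_i)$ contribute a fixed vector, which $v$ can cancel. From any $\xi$, we can therefore reach $\ker P_\infty$ in $N_\infty$ steps, with $\sum_t|y_t|\le c(1+|\xi|)$.

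*2) Sufficiency in (i), (iv), (v), and Theorem 2.* Apply a small prefix, so that $|\xi_\delta|\le c|x|$. If $|H^{N_0}P_0\xi_\delta|\le\varepsilon$, use the near move to reach $\ker P_0$. This case covers all small $x$. Otherwise $|\xi_\delta|$ is bounded away from zero, and we use the far move to reach $\ker P_\infty$. In both cases, all quantities are at most $c|x|$.

Then set $y_t=0$ forever. On $\ker P_\star$, the matrix $H$ has spectral radius at most $\rho_\star$. Thus $\xi_t$ decays geometrically if $\rho_\star<1$, and vanishes after $r$ steps if $\rho_\star=0$. Lemma 2 gives sufficiency in (i), (iv) and (v).

For Theorem 2, extend both spanning words to length $N-\delta$ by repeating a letter of $I_0$. By Lemma 2(ii), for large $N$ the trajectory just constructed satisfies $x_N\in V$ and $|x_N|\le\theta|x|$, uniformly in $x$. It is therefore feasible in (4), with cost at most $c|x|$.

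*3) Sufficiency in (ii) and (iii).* Apply a small prefix and the far move. Since $\rho_\infty\le1$, the vector $P_0\xi$ now lies in the spectral subspace $\mathcal E$ of $H$ for $\rho_0<|\lambda|\le1$. We use the classical argument for bounded controls [8].

Let $\Gamma$ be the inverse of $H^{N_0}$ on $\mathcal E$, and let $\mathcal B$ be the Euclidean ball of radius $\varepsilon$ in $\mathcal E$. Repeating (7) steers every point of the convex set $\bigcup_k\sum_{j=1}^k\Gamma^j\mathcal B$ to zero. The support function of this set is
$$\zeta\mapsto\varepsilon\sum_{j\ge1}\|(\Gamma^T)^j\zeta\|_2 .$$
It is infinite for every $\zeta\ne0$, because $\Gamma$ has no eigenvalue in the open unit disc. The set is therefore all of $\mathcal E$. We reach $\ker P_0$ in finite time and finish as in step 2.

*4) Necessity at the origin.* Suppose $J^*(x)\to0$ as $x\to0$. Every small $x$ then has a trajectory of small cost. This trajectory converges to zero and uses only modes in $I_0$. Given an obstruction at $0$, choose a small $x_0$ with $z^Tx_0\ne0$, and with $z^Tx_0>0$ in case (b). Then
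$$|z^Tx_t|\ge|\lambda|^t|z^Tx_0|.\tag{8}$$
This forces $|\lambda|<1$. If the trajectory reaches the origin, it forces $\lambda=0$.

*5) Necessity at infinity.* Let $\lambda$ be an obstruction at $\infty$, with $\zeta$ as in Lemma 3. Put $a_t=|\zeta^T\xi_t|$ in case (a) and $a_t=\zeta^T\xi_t$ in case (b). Each $Y_i$ is the sum of a bounded set and $K_i^\infty$. Hence there is $b>0$ such that every admissible trajectory satisfies
$$a_{t+1}\ge|\lambda|a_t-b .$$
Since $\Pi V=\mathbb R^r$, there is $\bar x\in V$ such that $x_0=\mu\bar x\in X_\delta$ has $a_0=\mu$ for all $\mu>0$.

- If $|\lambda|>1$ and $\mu$ is large, then $a_t\to\infty$. This excludes (ii) and (iii).
- If $|\lambda|\ge1$, then $a_t\ge\mu/2$ for $t\le\mu/(2b)$. The cost grows at least quadratically in $\mu$, which excludes (iv).
- If $\lambda\ne0$, then for each $N$ we have $a_N>0$ once $\mu$ is large. This excludes (v).

*6) Complexity.* Rational linear algebra gives $\Pi$, $H$ and the $G_i$ in polynomial time. Inequalities for $K_i^\star$ are read from those for $Y_i$, and the spans of these cones are found by linear programming.

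By Lemma 3, the obstructions of type (a) are the uncontrollable eigenvalues of $H$ with input space $\sum_iG_i\operatorname{span}K_i^\star$. They are the roots of a rational polynomial, and can be located relative to zero and the unit circle in polynomial time.

For type (b), isolate the positive eigenvalues $\lambda$ of $H$. For each one, test whether $\zeta^TH=\lambda\zeta^T$ has a solution with every $G_i^T\zeta$ in the dual cone of $K_i^\star$, and with some coordinate equal to $\pm1$. By Farkas' lemma, these are $2r$ LPs over the field $\mathbb Q(\lambda)$, whose degree is at most $r$. LPs over a real algebraic number field are solvable in time polynomial in their size and the degree of the field [21]. ∎

### F. Proofs of Corollaries 1 and 2

*Corollary 1.* For a conewise system, (8) holds without a smallness condition. This proves necessity in (i) and (ii). Sufficiency follows from Theorem 1.

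For (iii), suppose all states are reachable from the origin. Then $f$ is onto. There is also no obstruction, since one would force $z^Tx_t=0$ or $z^Tx_t\ge0$ along all trajectories from the origin.

Conversely, let $\rho=0$, let $f$ be onto, and fix $x$ and $x'$. By surjectivity, some trajectory of length $r$ leads from a state $x''$ to $x'$. From $x$, use a prefix and (7) to achieve $P_0\xi=P_0\Pi x''$. Then apply the $r$ outputs of that trajectory. Since $H^r(I-P_0)=0$, we arrive at $\xi=\Pi x'$. Lemma 2(iii) completes the proof. ∎

*Corollary 2.* A continuous PWA global CLF satisfies $J^*\le J_{\rm CL}\le c|x|$. Necessity thus follows from Theorem 1(iv).

For sufficiency we use a standard estimate from MPC without terminal constraints [22]. The function $J_k$ is the minimum over $k$ inputs of a continuous PWA cost that is coercive in these inputs, uniformly in $x$. So the minimum is attained, and $J_k$ is continuous and PWA. Moreover $J_k\le J^*\le\gamma\, l(\cdot,0)$.

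On an optimal trajectory for $J_k(x)$, some $t\in\{1,\dots,k-1\}$ has $l(x_t,0)\le\gamma\, l(x,0)/(k-1)$. Hence
$$J_k(x_1)\le\sum_{j=1}^{t-1}l(x_j,u_j)+J^*(x_t)\le J_k(x)-l(x,u_0)+\frac{\gamma^2}{k-1}l(x,0).$$
For $k\ge2\gamma^2+1$, this gives $l(x,u_0)+2J_k(x_1)\le2J_k(x)$. ∎

### G. Proof of Theorem 3

By Corollary 1, $\rho=0$. Let $d=\dim\operatorname{im}P_0\le n$; the case $d=0$ is immediate. By the proof of Theorem 2, a spanning word of length $N_0$ gives $\theta=0$ with $N=\delta+N_0+r\le N_0+n$.

Let $\mathcal S$ be the finite set of vectors $H^tP_0G_ik$, where $0\le t<\bar N$ and $k$ ranges over generators of $Y_i$. Projecting (2) shows that the conic hull of $\mathcal S$ is $\operatorname{im}P_0$. The same then holds for each $H^{j\bar N}\mathcal S$. Divide time into blocks of length $\bar N$, counted from the end. A vector of $H^{j\bar N}\mathcal S$ corresponds to one mode at one time in block $j$.

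(i) We use Bárány's colorful Carathéodory theorem for cones [23]. It states that if $v\in\mathbb R^d$ lies in the conic hull of each of $d$ sets, then it lies in the conic hull of a selection of one vector from each set.

Take $2d$ blocks. Choose $v$ outside all proper subspaces spanned by their vectors. The first $d$ blocks give a selection whose cone contains $v$, necessarily in its interior. The other $d$ blocks give a selection whose cone contains $-v$. The two selections together generate the whole space. Any word that agrees with them is spanning, and has length $2d\bar N$.

(ii) We use the compression argument of the scenario approach [24]. Let $Z_j\subseteq\operatorname{im}P_0\cong\mathbb R^d$ be the dual cone of the terms of (3) in block $j$. These cones are independent. A fixed $\zeta\ne0$ has a negative inner product with some vector of $H^{j\bar N}\mathcal S$. Hence $\Pr(\zeta\in Z_j)\le1-1/s$.

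If the word is not spanning, $\bigcap_jZ_j$ meets one of the $2d$ facets $\Phi$ of the cube $[-1,1]^d$. Let $\zeta$ be the point of least Euclidean norm in this intersection. Apply Helly's theorem in $\Phi$ to the $Z_j$ and the open ball of radius $\|\zeta\|_2$ about the origin. It gives a set $I$ of $d-1$ blocks such that $\zeta$ is also the least-norm point of $\Phi\cap\bigcap_{j\in I}Z_j$.

For fixed $\Phi$ and $I$, that point is independent of the other blocks. A union bound shows that the failure probability is at most
$$2d\binom M{d-1}(1-1/s)^{M-d+1}\le2nM^n(1-1/s)^{M-n}.\qquad ∎$$

### H. Proofs of Theorem 4 and Corollary 3

The notation introduced in this subsection is local to it. A map is *nilpotent* if some iterate is identically zero. For $h\ge0$, let $\operatorname{sat}_h$ clip each entry to $[-h,h]$. We use the following theorem of Blondel, Bournez, Koiran and Tsitsiklis [15]: *given a rational $d\times d$ matrix $M$, it is undecidable whether $g(v)=\operatorname{sat}_1(Mv)$ is nilpotent.*

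Since $g$ agrees with $M$ near the origin, $g$ can be nilpotent only if $M$ is. The problem therefore remains undecidable for nilpotent $M$, which we now assume. Put $K=\max_{j\ge0}\|M^j\|_1$.

If $K\|v\|_1<1$, no clipping ever occurs and $g^d(v)=0$. If every orbit enters this open ball, compactness of $[-1,1]^d$ makes $g$ nilpotent. So either $g$ is nilpotent, or it has an orbit in $[-1,1]^d$ with $K\|v_k\|_1\ge1$ for all $k$.

*1) A homogeneous map.* For $h\ge0$, define
$$\Phi(v,h)=\big(\operatorname{sat}_h(Mv),\ \min(h,K\|v\|_1)\big).$$
We have $\Phi(v,0)=0$. For $h_0>0$, we claim that the orbit of $\Phi$ satisfies $v_k=h_0\,g^k(v_0/h_0)$.

Up to the first index $k_0$ with $K\|v_{k_0}\|_1<h_0$, we have $h_k=h_0$, and the claim is clear. For $k\ge k_0$, induction gives $v_k=M^{k-j}v_j$ for $k_0\le j\le k$. Thus
$$|Mv_k|\le\min_{k_0\le j\le k}K\|v_j\|_1\le h_k\le h_0,$$
and neither recursion clips. This proves the claim. Consequently, $\Phi$ is nilpotent if $g$ is. Otherwise $\Phi$ has an orbit with $h_k\equiv1$ and $|v_k|\le1$.

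*2) A rectifier network whose transpose dies.* Arrange four layers of nonnegative variables in a cycle. Each is computed from the preceding layer as follows.

- From layer 0, $(v',v'',h)$, with $v=v'-v''$, compute layer 1:
$$(a,b,h,e)=\big[(Mv+h\mathbf 1,\ Mv-h\mathbf 1,\ h,\ h-K\mathbf 1^T(v'+v''))\big]_+ .$$
- Compute layer 2: $\chi=[(a-b-h\mathbf 1,\ b-a+h\mathbf 1,\ h-e)]_+$.
- Compute layer 3: $(\chi',\chi'')=[(\chi,-\chi)]_+$.
- Compute the new layer 0: $[\chi'+\chi'']_+$.

Here $a-b-h\mathbf 1=\operatorname{sat}_h(Mv)$, and the last two steps copy $\chi$. After one pass, $v'$ and $v''$ are the positive and negative parts of $v$. Each further pass applies $\Phi$.

Updating all layers simultaneously defines a map $\Psi(z)=[Wz]_+$ on $\mathbb R^\nu_{\ge0}$, with $W$ rational. It has four properties.

- **(N1)** $W_{ij}W_{ji}=0$ for all $i,j$, including $i=j$. Indeed, edges lead only to the next layer in a cycle of length four.
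- **(N2)** If $g$ is nilpotent, so is $\Psi$.
- **(N3)** Otherwise, $\Psi$ has an orbit with entries in $[0,Kd+1]$ in which three fixed coordinates always equal $1$. To obtain it, load the layers with four consecutive stages of the computation of the orbit with $h\equiv1$. Then take the $h$-coordinates of layers 0, 1 and 2.
- **(N4)** The map $\Psi'(z)=[W^Tz]_+$ is nilpotent. It sends a value $\chi$ in layer 0 to $(\chi,\chi)$ in layer 3, and then to $[\chi-\chi]_+=0$ in layer 2. Layer 2 thus vanishes from the second step on, and all layers vanish from the fifth.

*3) Time slots.* Let $P=4^{\nu+2}$, $\mathcal A=\{4^1,\dots,4^\nu\}$, and $\mathcal D=\mathcal A-\mathcal A+P\mathbb Z$. All congruences below are modulo $P$. By base-4 expansion, the residue of a sum of at most three elements of $\mathcal A$ determines its summands as a multiset.

A *frame* is a set $\tau+\mathcal A+P\mathbb Z$ or $\tau-\mathcal A+P\mathbb Z$, with $\tau\in\mathbb Z$. Differences of elements of one frame lie in $\mathcal D$.

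**Lemma 5.** Let $t_1,t_2,t_3$ be pairwise incongruent integers.

(i) If their differences lie in $\mathcal D$, some frame contains all three.

(ii) If a frame contains all three, it contains every $t$ with $t-t_1,\ t-t_2,\ t-t_3\in\mathcal D$.

*Proof.* (i) Write
$$t_1-t_3\equiv4^i-4^j,\qquad t_2-t_3\equiv4^{i'}-4^{j'},\qquad t_1-t_2\equiv4^{i''}-4^{j''},$$
with distinct exponents in each pair. Then $\{i,j',j''\}=\{j,i',i''\}$ as multisets. If $i\ne i'$ and $j\ne j'$, then $i=i''=j'$. This value would occur at least twice on the left and only once on the right. So $j=j'$ or $i=i'$. The frame is $t_3-4^j+\mathcal A+P\mathbb Z$ in the first case, and $t_3+4^i-\mathcal A+P\mathbb Z$ in the second.

(ii) After a translation and possibly a reflection, the frame is $\mathcal A+P\mathbb Z$, and $t_k\equiv4^{m_k}$ with distinct $m_k$. Suppose $t$ lies outside the frame. Then $t\equiv4^{m_k}+4^{i_k}-4^{j_k}$ with $j_k\notin\{m_k,i_k\}$. For $k=2,3$, we obtain $\{m_k,i_k,j_1\}=\{m_1,i_1,j_k\}$, so $m_k=i_1$. This contradicts $m_2\ne m_3$. ∎

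Now put
$$n=9P,\qquad S=1+\sum_{i,j}[W_{ij}]_+,\qquad L=S^8(Kd+1),$$
and define, for $1\le\ell\le n$,
$$\alpha_\ell=\begin{cases}W_{ij},&\ell=P+4^i-4^j,\ i\ne j,\\ 0,&\text{for all other }\ell\in\mathcal D,\\ -L,&\ell\notin\mathcal D.\end{cases}\tag{9}$$
The pair $(i,j)$ in the first line is unique. Every delay with a positive coefficient lies in $(3P/4,5P/4)$.

*4) Every solution locks onto one frame.* Take any solution of (5). After discarding $n$ steps, we may assume that $w_t\ge0$ for $t\ge-n$, and that (5) holds for $t\ge0$. Call $t$ *active* if $w_t>0$.

For an active $t\ge0$, let its *parent* $\pi(t)$ be a time $t-\ell$ that maximizes $w_{t-\ell}$ among the delays with $\alpha_\ell>0$. The positive terms in (5) sum to at most $Sw_{\pi(t)}$. This gives two facts:
$$w_t\le Sw_{\pi(t)},\tag{10}$$
$$t-n\le t'<t\ \text{ and }\ Lw_{t'}\ge Sw_{\pi(t)}\quad\Longrightarrow\quad t-t'\in\mathcal D.\tag{11}$$
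Indeed, if (11) failed, the term $-Lw_{t'}$ would force $w_t=0$. By (10), parents are active.

Any three consecutive members of a chain of parents are pairwise incongruent. Neighbors differ by $4^i-4^j\not\equiv0$ with $W_{ij}>0$. Two consecutive differences could cancel only if $W_{ij}>0$ and $W_{ji}>0$, which (N1) excludes.

For an active $t\ge3P$, the times $\pi(t)$, $\pi^2(t)$ and $\pi^3(t)$ are defined. Since $L\ge S^3$, (10) and (11) give
$$t-\pi^k(t)\in\mathcal D,\qquad k=1,2,3.\tag{12}$$

Let $t_0$ maximize $w_t$ over $[3P,5P)$, and put $\mu=w_{t_0}$. If $\mu=0$, no later time is active, since the first one would have no active parent.

Suppose $\mu>0$. By (12) and Lemma 5(i), some frame $\mathcal F$ contains $t_0$, $\pi(t_0)$ and $\pi^2(t_0)$. These three times are positive, and their values are at least $\mu/S^2$. We show that every active $t\ge5P$ lies in $\mathcal F$.

- Let $5P\le t<9P$. The chain of parents of $t$ enters $[3P,5P)$ within six steps. By (10), $Sw_{\pi(t)}\le S^6\mu\le L\mu/S^2$. By (11), $t$ differs from each of $t_0$, $\pi(t_0)$ and $\pi^2(t_0)$ by an element of $\mathcal D$. Lemma 5(ii) gives $t\in\mathcal F$.
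- Let $t\ge9P$. The active times $\pi(t)$, $\pi^2(t)$ and $\pi^3(t)$ exceed $5P$, so they lie in $\mathcal F$ by induction. By (12) and Lemma 5(ii), $t\in\mathcal F$.

*5) The nilpotent case.* Write $\mathcal F=\tau\pm\mathcal A+P\mathbb Z$ with $0\le\tau<P$, and set $z_k=(w_{\tau+kP\pm4^j})_{j=1}^\nu$. For $t\in\mathcal F$ with $t\ge14P$, all active times in $[t-n,t)$ lie in $\mathcal F$. No coefficient from the third line of (9) then contributes to $w_t$.

Hence, for $k\ge15$, (9) gives $z_k=\Psi(z_{k-1})$ for the plus sign, and $z_k=\Psi'(z_{k-1})$ for the minus sign. If $g$ is nilpotent, (N2) and (N4) show that $w_t$ vanishes after a time independent of the initial state.

*6) The other case.* Let $(z_k)$ be the orbit in (N3). Put $w_{kP+4^j}=(z_k)_j$, and put $w_t=0$ outside $\mathcal F=\mathcal A+P\mathbb Z$. For $t\in\mathcal F$ with $t\ge n$, equation (5) holds by the computation in step 5.

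Let $t\ge n$ lie outside $\mathcal F$. The interval $[t-P,t)$ contains three pairwise incongruent times of $\mathcal F$ with value $1$. By Lemma 5(ii), one of them is at a delay outside $\mathcal D$. The sum in (5) is therefore at most $S(Kd+1)-L\le0$, so (5) holds at $t$ too. We have found a solution that equals $1$ infinitely often.

Finally, let $\kappa\ge2$ be a common multiple of the denominators of the $\alpha_\ell$. Replacing $\alpha_\ell$ by the integer $\kappa^\ell\alpha_\ell$ multiplies solutions by $\kappa^t$. The resulting recurrence satisfies (a) if $g$ is nilpotent, and (b) otherwise. It is computable from $M$, which proves Theorem 4. The statements on local stability follow by homogeneity. ∎

*Corollary 3.* If $\mathcal G\not\equiv0$, apply Theorem 1 and Corollaries 1–2. For $\mathcal G\equiv0$, use (5). In case (a), all states reach the origin in bounded time, so $J^*=J_k$ for some $k$, and this is a continuous PWA global CLF. In case (b), some trajectory is unbounded for every input, so all three properties fail. ∎
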